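# On-line Q-Learning: The Attainable Convergence Exponents When the Optimal Policy Is Unique and Unichain

Claude

*Autonomous unpublished manuscript*

**Abstract**

An on-line learner must keep trying inferior actions, and each trial raises the cost-to-go observed from the states visited shortly before it. Cybenko, Gray and Moizumi asked how the average observed cost-to-go can be made to converge fastest while Q-learning proceeds. We answer this at the level of exponents for finite communicating discounted processes with bounded costs, at least two actions per state, and a unique optimal policy with one recurrent class. Given an exponent $\alpha_x\ge0$ for each state, we determine exactly when all the errors can vanish, at rates $T^{-\alpha_x+o(1)}$ or better, while every action is tried infinitely often. The lower bound holds even if the process is known, and a model-free strategy matches it. The attainable exponents form a finite union of polytopes governed by the numbers $\log\rho/\log\gamma$, where $\gamma$ is the discount factor and $\rho$ ranges over spectral radii of submatrices of the optimal transition matrix.

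## 1 Introduction

A system that learns while it acts can be judged in two ways. Its losses can be pooled over time, or a separate account can be kept for each state. The second standard is more demanding, because a rarely visited state can be served badly without affecting the pooled total.

Cybenko, Gray and Moizumi [3] used the second standard. Average the discounted costs that actually followed the visits to state $x$ before time $T$, subtract the optimal cost-to-go, and call the result $e_T(x)$. They showed that alternating random and greedy phases learns the optimal policy and gives $e_T(x)\to0$ at the states which are recurrent under that policy. They noted that their strategy generally fails at the other states, and left open which procedures converge fastest.

Later work has addressed several neighboring questions.

- Vanishing exploration – Singh, Jaakkola, Littman and Szepesvári [11] studied strategies that explore forever with probabilities tending to zero. Their idea suffices for convergence, without a rate, at every state. Rates for the Q-table itself go back to Szepesvári [14].
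- Pooled regret – Liu and Su [9] bound the excess observed cost-to-go summed over all times. There are also regret bounds for Q-learning with decaying exploration [10], and instance-dependent lower bounds for communicating average-reward processes [2]. These do not control the average at a rare state.
- Constrained exploration – Restrictions on exploration compound along a chain of states. This is shown for decaying exploration rates in [1] and for a fairness constraint in [7]. Lattimore [8] described the frontier of unequal regret guarantees with respect to the arms of a bandit.

We determine all the vectors of exponents with which the errors $e_T(x)$ can converge together while exploration continues. The main assumption is that the optimal policy is unique and has one recurrent class. We know of no earlier characterization of this kind.

The answer depends on when exploration takes place. An inferior action taken $h$ steps after a visit to $x$ costs that state about $\gamma^h$, so a learner can protect $x$ by exploring only after a long absence from it. But such absences have probability about $\rho^h$, for a suitable spectral radius $\rho$. When $h$ is proportional to $\log T$, both quantities are powers of $T$, and their balance sets the exponents. Table 1 shows the size of the effect in one family of examples.

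| Strategy | Exponent at the designated states |
|---|---|
| Exploration probability $t^{-\beta}$, with $\beta$ tuned for each state | at most $1/(2+d)$ |
| Any strategy that tries every action infinitely often | at most $1/(2+d\theta)$ |
| The strategy of Section 5 | $1/(2+d\theta)$ |

Table 1: The example of Section 6, with convergence required at all $2d+1$ states. Here $\theta=\log p/\log(p\gamma)$, and $p$ is a transition probability.

Section 2 fixes the model and Section 3 collects the probabilistic tools. Section 4 proves the lower bound and Section 5 gives the matching strategy. Section 6 contains consequences and the example, and Section 7 discusses what remains open.

## 2 Markov Decision Processes

There is a set $X$ of $n$ states, each with finitely many actions. At time $t$ the system is in state $X_t$ and takes action $A_t$. A bounded cost $k_t$ and the next state are then drawn from a joint law depending only on $(X_t,A_t)$. We always assume that the process is *communicating*: from any state, suitable actions lead to any other with positive probability.

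A *strategy* may be randomized and may use the whole history. We write $\mathcal F_t$ for the history up to and including $X_t$, before $A_t$ is chosen.

Fix $0<\gamma<1$. Let $Q(x,a)$ be the optimal discounted Q-values and $V(x)=\min_aQ(x,a)$. An action with $Q(x,a)>V(x)$ is a *mistake*. Unless stated otherwise, we make the following assumption.

**(U)** Every state has at least two actions, exactly one of which is optimal. The transition matrix $P$ of the optimal policy has exactly one recurrent class $K$.

A *path* is a sequence of states, possibly a single state, whose transitions have positive probability under $P$. Put $s(x)=2$ if the discounted cost of following the optimal policy from $x$ has positive variance, and $s(x)=1$ otherwise.

Let $N_T(x)$ be the number of visits to $x$ before time $T$. The error considered in [3] is

$$e_T(x)=\frac1{N_T(x)}\sum_{t<T,\;X_t=x}\ \sum_{h\ge0}\gamma^hk_{t+h}\;-\;V(x).$$

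We write $f\preceq g$ if, for every $\eta>0$, we have $f(T)\le T^\eta g(T)$ for all large $T$. How large may depend on the run. The letter $c$ denotes positive constants that do not depend on $T$ and may change from line to line.

Let $\alpha\in[0,\infty)^X$. A run *meets* $\alpha$ if:

1. Every state-action pair is used infinitely often;
2. For every $x$, we have $e_T(x)\to0$ and $|e_T(x)|\preceq T^{-\alpha_x}$.

The first requirement is the exploration hypothesis of Watkins' theorem. In the second, $\alpha_x=0$ asks for convergence without a rate. We call $\alpha$ *attainable* if some strategy meets it with probability 1.

## 3 Q-Learning and Observed Costs

Q-learning maintains a table $\hat Q$. On the $i$th use of a pair, it moves that pair's entry a fraction $1/i$ of the way to $k_t+\gamma\min_a\hat Q(X_{t+1},a)$. We need two known results.

**Theorem (Watkins [15, 16])** – If every pair is used infinitely often with probability 1, then $\hat Q\to Q$ with probability 1.

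**Theorem (Stout, Freedman [5, 12])** – Let $M_T$ be a martingale with bounded increments, and let $W_T$ be the sum of their conditional variances. With probability 1, $M_T$ converges if $W_\infty<\infty$, and otherwise

$$\limsup_{T\to\infty}\frac{M_T}{\sqrt{2W_T\log\log W_T}}=1.$$

A consequence is *Lévy's lemma*: with probability 1, the partial sums of bounded nonnegative adapted variables and those of their conditional expectations either both stay bounded or have ratio tending to 1. We also need a version that treats many sequences at once.

**Lemma 1** – For each $T$, fix polynomially many sequences of events $(E_t)_{t<2T}$ with $E_t\in\mathcal F_{t+L}$, where $1\le L=O(\log T)$. Put $p_t=\Pr(E_t\mid\mathcal F_t)$. With probability 1, for all large $T$, all these sequences satisfy

$$\tfrac12\sum_t p_t-L\log^2T\;\le\;\sum_t 1_{E_t}\;\le\;2\sum_t p_t+L\log^2T.$$

**Proof** – Along each residue class modulo $L$, both $\exp\sum(1_{E_t}-2p_t)$ and $\exp\sum(p_t/2-1_{E_t})$ are supermartingales starting at 1. Each exponent therefore ends above $\log^2T$ with probability at most $e^{-\log^2T}$. Apply a union bound and the Borel–Cantelli lemma, and add over the classes. ∎

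Let $r_t\ge0$ be the number of steps from time $t$ to the first mistake at or after $t$, or $\infty$ if there is none. The *exposure* of a state is

$$F_T(x)=\sum_{t<T,\;X_t=x}\gamma^{r_t}.$$

The next lemma reduces the study of errors to that of exposures and visit counts.

**Lemma 2** – Fix a strategy and a state $x$, omit $x$ from the notation, and put $Z_T=N_T^{\,1-1/s(x)}$. On almost every run that uses all pairs infinitely often:

- (a) $e_T\to0$ if and only if $F_T=o(N_T)$;
- (b) $N_T|e_T|\preceq F_T+Z_T$ and $F_T\preceq N_T|e_T|+Z_T$;
- (c) $N_Te_T\ge Z_T$ for infinitely many $T$.

Part (a) does not require (U).

**Proof** – Put

$$\Delta_t=Q(X_t,A_t)-V(X_t),\qquad \xi_t=k_t+\gamma V(X_{t+1})-Q(X_t,A_t).$$

Given $\mathcal F_t$ and $A_t$, the bounded variable $\xi_t$ has mean zero and a variance $\sigma_t^2$ depending only on $(X_t,A_t)$. Telescoping gives

$$\sum_{h\ge0}\gamma^hk_{t+h}-V(X_t)=\sum_{h\ge0}\gamma^h(\Delta_{t+h}+\xi_{t+h}).$$

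Let $\lambda_t=\sum_{t'\le t,\,X_{t'}=x}\gamma^{t-t'}$, the eligibility trace of $x$ [13]. It is bounded, and $\sum_{t<T}\lambda_t\le N_T/(1-\gamma)$. Summing over the visits to $x$ gives

$$N_Te_T=D_T+M_T+O(1),\qquad D_T=\sum_{t<T}\lambda_t\Delta_t,\quad M_T=\sum_{t<T}\lambda_t\xi_t.$$

Since $\Delta_t$ is zero at optimal actions and lies between two positive constants at mistakes,

$$cF_T-O(1)\le D_T=O(F_T).\tag{1}$$

The martingale $M_T$ has $W_T=\sum_{t<T}\lambda_t^2\sigma_t^2=O(N_T)$. Hence $M_T=o(N_T)$ and $|M_T|\preceq\sqrt{N_T}$. This proves (a), and also (b) when $s(x)=2$.

Under the optimal policy, the variance of the discounted cost is $E\sum_t\gamma^{2t}\sigma_t^2$. Thus $s(x)=2$ exactly when a path leads from $x$ to a state whose optimal action has $\sigma>0$.

Suppose $s(x)=1$. After a visit to $x$, the variances vanish until the next mistake, so $W_T=O(\sum_{t<T}\lambda_t\sigma_t^2)=O(F_T)$. Also $F_T\to\infty$, because mistakes are made at $x$ infinitely often. Hence $M_T=o(F_T)$, and $N_Te_T$ is eventually between two positive multiples of $F_T$. This gives (b) and (c).

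Suppose $s(x)=2$. At each visit to $x$, with conditional probability at least $c$, one of the next $n$ actions is a mistake or has $\sigma>0$. Lévy's lemma, applied to the residue classes modulo $n$, gives $F_T+W_T\ge cN_T$ for large $T$. If $W_\infty<\infty$, then (c) follows from (1). Otherwise $M_T\ge\sqrt{W_T\log\log W_T}$ infinitely often. At these times one of $F_T,W_T$ is at least $cN_T/2$, and in either case $D_T+M_T$ is of larger order than $\sqrt{N_T}$. ∎

## 4 Limits on On-line Q-Learning

We now define numbers $\nu(x)$ such that $T^{\nu(x)}$ will be the largest possible order of $N_T(x)$. The corresponding budget for exposure is $T^{b(x)}$, where

$$b(x)=\nu(x)-\alpha_x.$$

Call $C\subseteq X$ a *loop* if the restriction $P_C$ of $P$ to $C$ is irreducible and nonzero. Writing $\rho(C)$ for its spectral radius, put

$$\kappa(C)=\frac{\log\rho(C)}{\log\gamma}\ge0.$$

Time will be measured on the scale $\delta=\log(1/\gamma)/\log T$. If $\tau=\delta L$, then

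$$\gamma^L=T^{-\tau},\qquad \rho(C)^L=T^{-\kappa(C)\tau}.\tag{2}$$

A *leg* from $x$ to $x'$ consists of:

- A path $x=y_0,y_1,\dots,y_q$ with $q<n^2$, such that some mistake at $y_q$ leads to $x'$ with positive probability;
- For each $r$, a set $C_r\ni y_r$ and a *wait* $\tau_r\ge0$, where either $C_r$ is a loop, or $C_r=\{y_r\}$ and $\tau_r=0$.

A leg describes a stretch of optimal behavior that happens to linger in the sets $C_r$ and ends with one mistake. Its *rarity* $I$ and *allowance* $J$ are

$$I=\sum_{r:\,\tau_r>0}\kappa(C_r)\tau_r,\qquad J=\min_{0\le r\le q}\ \min_{v\in C_r}\Big(b(v)+\sum_{r'>r}\tau_{r'}\Big).$$

Informally, the leg occurs with probability $T^{-I}$, and the budgets permit $T^J$ uses of it.

The numbers $\nu$ are assigned in decreasing order, in the manner of Dijkstra's algorithm [4]. Choose $o\in K$ with $\alpha_o=\max_{x\in K}\alpha_x$. Set $x_1=o$, $g_1=1$ and $R_0=\emptyset$. For $j=1,2,\dots$ do the following.

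1. Let $R_j$ be the set of states reachable by paths from $x_1,\dots,x_j$. Put $\nu(y)=g_j$ for $y\in R_j\setminus R_{j-1}$. Stop if $R_j=X$.
2. Over all $i\le j$ and all legs from $x_i$ to a state outside $\{x_1,\dots,x_j\}$, maximize the *value*
$$\min(g_i-I,\;J).\tag{3}$$
Call the maximum $g_{j+1}$, and let $x_{j+1}$ be the destination of a maximizing leg.

Ties may be broken in any way. A leg from $x_i$ involves $b$ only on $R_i$, where it is already defined. If $R_j\ne X$, communication provides a mistake leaving $R_j$, so there is a candidate leg. The maximum exists because, for each of the finitely many choices of path and sets, it is a feasible bounded linear program in the waits. Finally $g_{j+1}\le g_j$, since each candidate either starts at $x_j$ or was already a candidate at the previous stage.

**Theorem 1** – Assume (U). If some strategy meets $\alpha$ with positive probability, then

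$$\nu(x)\ge s(x)\,\alpha_x\quad\text{for every }x\in X.\tag{4}$$

The strategy here may depend on the process in any way. The main work is in the following proposition, which is used again in Section 5.

**Proposition** – Let $j\ge0$ be such that $x_{j+1}$ is defined and $b\ge0$ on $R_j$. Under any strategy, consider the runs on which every state is visited infinitely often, $F_T(y)=o(N_T(y))$ for all $y$, and $F_T(y)\preceq T^{b(y)}$ for $y\in R_j$. On almost all of them, $N_T(y)\preceq T^{\nu(y)}$ for $y\in R_{j+1}$.

**Proof** – An *excursion* runs from a visit to $o$ up to, but not including, the next one. We ignore the finitely many times before the first excursion. A time $t$ is a *start* if $X_t=o$ or $A_{t-1}$ was a mistake. A time is *$i$-marked* if its excursion has by then had a start at a state outside $\{x_1,\dots,x_{i-1}\}$.

Let $H_i(T)$ count the excursions with an $i$-marked time before $T$, and let $N^i_T(y)$ count the $i$-marked visits to $y$ before $T$. We shall prove

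$$H_i(T)\preceq T^{g_i}\qquad(i\le j+1).\tag{5}$$

This is trivial for $i=1$. The hypotheses for $j$ imply those for smaller indices, so by induction we may assume (5) for $i\le j$. Legs without waits show that $g_1,\dots,g_{j+1}\ge0$.

*Step 1. Repeated Visits Within an Excursion* – From any state, whatever the strategy, the next $n$ steps include a mistake or a return to $o$ with conditional probability at least $c$. At most $\gamma^{-n}F_T(y)$ visits to $y$ are followed that soon by a mistake. At most $n$ times in each excursion are followed that soon by a return. Lemma 1 therefore gives

$$N^i_T(y)=O\big(H_i(T)+F_T(y)+\log^2T\big).\tag{6}$$

The same probability bound, iterated, and the Borel–Cantelli lemma give a constant $\Lambda$ with the following property. For all large $T$, no time before $T$ is followed by $\Lambda\log T$ steps with neither a mistake nor a return to $o$.

*Step 2. Extracting a Leg* – Let $j\ge1$ and take an excursion counted by $H_{j+1}(T)$. Its first start outside $\{x_1,\dots,x_j\}$ is at some state $x'$ and follows a mistake at some time $t_2$. The preceding start, at time $t_0\le t_2$, is at some $x_i$ with $i\le j$. The states $X_{t_0},\dots,X_{t_2}$ form a path of length at most $\Lambda\log T$. Let $y$ minimize $b$ on this path.

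If $b(y)\ge g_i$, erase the cycles from the path. This gives a leg without waits whose value is $g_i$, so $g_{j+1}\ge g_i$. The number of such excursions is at most $H_i(T)\preceq T^{g_{j+1}}$.

Now suppose $b(y)<g_i$. Then (6) gives

$$N^i_T(y)\preceq T^{g_i}.\tag{7}$$

Let $t_1$ be the last visit to $y$ in $[t_0,t_2]$. This time is $i$-marked. The times of the last visits to the various states in $[t_1,t_2]$ cut $(t_1,t_2]$ into at most $n-1$ intervals, each ending at a last visit.

Treat each interval as follows. Take its first state, and follow the trajectory to the last occurrence of that state in the interval. This is a closed walk, possibly of length zero. Record its base $y_r$, its length $L_r$ and its set of states $C_r$. Move one step on and repeat until the interval is exhausted. The bases recorded in one interval are distinct and differ from $y$.

In front of this list put a simple path from $x_i$ to $y$ through states visited in $[t_0,t_1]$, with $C_r=\{y_r\}$ and $L_r=0$. With $\tau_r=\delta L_r$, we obtain a leg from $x_i$ to $x'$ with $q\le n(n-1)$. We call this leg, together with $i$ and the position of $y$, the *pattern* of the excursion. There are only $(\log T)^{O(1)}$ possible patterns.

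*Step 3. Counting the Excursions With One Pattern* – We obtain two bounds, both uniform over patterns.

First, consider an $i$-marked visit to $y$. The conditional probability that it is followed, through optimal actions, by closed walks and steps as prescribed by the pattern is at most

$$\prod_{r:\,L_r>0}P_{C_r}^{L_r}(y_r,y_r)\le\prod_{r:\,L_r>0}\rho(C_r)^{L_r}=T^{-I}.$$

Here we used that a diagonal entry of a nonnegative matrix is at most its spectral radius. By (7) and Lemma 1, the number of excursions with this pattern is $\preceq T^{\max(0,\,g_i-I)}$.

Second, let $r$ be the position of $y$ or a later one, and let $v\in C_r$. Because the intervals were cut at last visits, the last visit to $v$ in $[t_1,t_2]$ is no earlier than the end of the $r$th closed walk. The mistake at $t_2$ follows it within $n^2+\sum_{r'>r}L_{r'}$ steps. Each excursion with this pattern therefore contributes at least

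$$\gamma^{n^2}\,T^{-\sum_{r'>r}\tau_{r'}}$$

to $F_T(v)\preceq T^{b(v)}$. Positions before that of $y$ do not lower the minimum defining $J$, since they have no waits and $y$ minimizes $b$. Hence the number of these excursions is also $\preceq T^J$.

By (3) and $g_{j+1}\ge0$, the smaller of the two exponents is at most $g_{j+1}$. Adding over the patterns proves (5).

*Step 4. From Excursions to Visits* – Let $y\in R_i\setminus R_{i-1}$ with $i\le j+1$. Every visit to $y$ is joined by a path to the latest start, which cannot be at $x_1,\dots,x_{i-1}$. So all visits to $y$ are $i$-marked. Since $F_T(y)=o(N_T(y))$, equations (5) and (6) give $N_T(y)\preceq T^{g_i}=T^{\nu(y)}$. ∎

**Proof of Theorem 1** – Work on the runs that meet $\alpha$, discarding a null set. Lemma 2(a) gives $F_T(y)=o(N_T(y))$ for all $y$.

Suppose that $N_T(y)\preceq T^{\nu(y)}$ on $R_j$, as is vacuously true for $j=0$. For $y\in R_j$, Lemma 2(c) gives $e_T(y)\ge N_T(y)^{-1/s(y)}$ infinitely often. Comparison with $|e_T(y)|\preceq T^{-\alpha_y}$ proves (4) at $y$. It follows that

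$$b(y)\ge\nu(y)\big(1-1/s(y)\big)\ge0,$$

and Lemma 2(b) gives $F_T(y)\preceq T^{b(y)}$. If $R_j\ne X$, the Proposition extends the bound on $N_T$ to $R_{j+1}$. The induction ends with (4) at every state. ∎

## 5 Fastest On-line Q-Learning

The matching strategy does not compute $\nu$ or estimate transition probabilities. Its inputs are the state and action sets, $\gamma$ and $\alpha$.

The Q-table is updated at every step. After two arbitrary actions, time is divided into *blocks* $[T,2T)$ with $T=2^m$, $m\ge1$. At the beginning of a block, fix a greedy policy from the current table and set

$$B(y)=T^{-\alpha_y}N_T(y),\qquad \bar h=\lceil1/\delta\rceil.$$

Each action is either the greedy one or a *probe*, which is an action chosen uniformly at random.

At time $t$, a state $y$ last visited at time $t'\le t$ has *age* $h_y=t-t'$, provided that $t-t'\le\bar h$ and no probe was made at times $t',\dots,t-1$. All other states have infinite age. The vector $h$ of ages is the *context*. It determines the current state, which is the only one of age zero. Its *quota* is

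$$\min\{B(y)\gamma^{-h_y}:h_y<\infty\}.$$

Probes are made by two rules.

- In each of the first $n$ steps of the block, probe with probability $1/\log(m+3)$.
- At each later step, toss a coin with probability $1/(m+1)$ of heads. On heads, probe if the number of probes made so far in this block in the present context is less than its quota.

**Theorem 2** – For every $\alpha\in[0,\infty)^X$, this strategy has the following properties with probability 1:

1. On every communicating process, even without (U), all pairs are used infinitely often, $\hat Q\to Q$, and $e_T(x)\to0$ for every $x$;
2. If (U) and (4) hold, the run meets $\alpha$ and $N_T(x)=T^{\nu(x)+o(1)}$ for every $x$.

**Proof** – We first establish learning, then bound the exposures from above, and finally bound the visit counts from below.

*Step 1. Learning* – For large $m$, any given pair is used in the first $n$ steps of block $m$ with conditional probability at least $c(\log(m+3))^{-n}$. These probabilities have infinite sum, so Lévy's lemma shows that all pairs are used infinitely often. By Watkins' theorem $\hat Q\to Q$, and the greedy policy is optimal in all late blocks.

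The conditional probability of a mistake therefore tends to zero. In the notation of Lemma 2, this gives $\sum_{t<T}\lambda_tE(\Delta_t\mid\mathcal F_t)=o(N_T)$. Lévy's lemma and (1) give $F_T(x)=o(N_T(x))$ for every $x$, and Lemma 2(a) proves property 1. From now on assume (U) and (4). In particular, $\nu\ge0$ and $b\ge0$.

*Step 2. The Quotas Control Exposure* – Group the visits to $y$ according to the first probe at or after the visit. With finitely many exceptions, no mistake occurs between a visit and that probe. A group whose last visit is $h$ steps before its probe therefore contributes at most $\gamma^h/(1-\gamma)$ to the exposure.

Consider the groups whose probes lie in one block $[T,2T)$. Those with $h>\bar h$ contribute $O(1)$ in all, since $\gamma^{\bar h}\le1/T$. So do those whose probes lie in the first $n$ steps. For the others, $h$ is the age of $y$ at the probe, so the quota limits the contribution of each context to $(B(y)+1)/(1-\gamma)$. There are at most $(\bar h+2)^n$ contexts.

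For an arbitrary time $T$, the visits still awaiting a probe contribute $O(1)$ to $F_T(y)$. Adding over the blocks gives

$$F_T(y)\preceq1+\max_{2^m\le T}2^{-m\alpha_y}N_{2^m}(y).$$

Since $b(y)\ge0$, the bound $N_T(y)\preceq T^{\nu(y)}$ thus implies $F_T(y)\preceq T^{b(y)}$. Alternating this implication with the Proposition, beginning at $j=0$, yields

$$N_T(y)\preceq T^{\nu(y)},\qquad F_T(y)\preceq T^{b(y)}\qquad(y\in X).\tag{8}$$

*Step 3. The Quotas Permit Enough Visits* – Call $t$ *fresh for $x_1$* if $X_t=o$ and the preceding $\bar h$ states all lie in $K$. For $j\ge2$, call $t$ *fresh for $x_j$* if $X_t=x_j$ and the action at time $t-1$ was a probe. We prove by induction that, whenever $g_j>0$,

$$[T,2T)\text{ contains }\succeq T^{g_j}\text{ fresh times for }x_j.\tag{9}$$

We work in late blocks, where the greedy policy is optimal. Since $g_j>0$, we may discard the $O(\log T)$ times near the ends of a block. Any $O(\log T)$ successive tosses are all tails with probability at least $c$.

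From any state, the chain $P$ has probability at least $c$ of reaching $o$ within $n$ steps. It then stays in $K$. After $\bar h$ more steps, it again has probability at least $c$ of reaching $o$ within $n$ steps. Each time is therefore followed within $\bar h+2n$ steps by a fresh time for $x_1$, with conditional probability at least $c$. A fresh time is counted in this way at most $O(\log T)$ times, so Lemma 1 gives (9) for $j=1$.

If (9) holds for $i$ and $y\in R_i\setminus R_{i-1}$, each fresh time for $x_i$ leads to $y$ within $n$ steps with conditional probability at least $c$. Lemma 1 and the monotonicity of $N_T$ give

$$N_T(y)\succeq T^{\nu(y)},\qquad B(y)\succeq T^{b(y)}.\tag{10}$$

Now assume (9) up to $j$, and suppose $g_{j+1}>0$. Take a leg from $x_i$ to $x_{j+1}$ attaining the maximum in (3). If $\tau_r=0$, put $L_r=0$. Otherwise let $L_r$ be the least multiple of the period of $P_{C_r}$ that is at least $\tau_r/\delta$. In the latter case the Perron–Frobenius theorem gives

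$$P_{C_r}^{L_r}(y_r,y_r)\ge c\,\rho(C_r)^{L_r}$$

for large $T$.

Call a fresh time for $x_i$ *successful* if the following happens. With all tosses tails, the process makes a closed walk of length $L_r$ in $C_r$ from each $y_r$ in turn, stepping from $y_r$ to $y_{r+1}$ between walks. The next toss, at $y_q$, is heads.

By (2), success has conditional probability at least $cT^{-I}/(m+1)$. Since $g_i-I\ge g_{j+1}>0$, Lemma 1 gives $\succeq T^{g_{j+1}}$ successes in the block. They all have the same duration, so they end at distinct times.

Consider a state $v$ of finite age at the end of a success. If it was visited during the success, its last visit lies in some $r$th closed walk. Then $v\in C_r$ and $h_v\ge\sum_{r'>r}L_{r'}$, so (10) gives

$$B(v)\gamma^{-h_v}\succeq T^J.$$

If it was not, the definition of a fresh time forces $i=1$ and $v\in K$. Then $b(v)\ge b(o)$ by the choice of $o$, and $h_v\ge\sum_rL_r$. Since $o\in C_0$, the same bound follows. Thus every success ends in a context whose quota is $\succeq T^J\ge T^{g_{j+1}}$, uniformly over these contexts.

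Either every success ends with a probe, or one of these quotas has been filled. In both cases the block contains $\succeq T^{g_{j+1}}$ probes at $y_q$. At any step, the conditional probability of a probe at $y_q$ leading to $x_{j+1}$ is at least $c$ times that of a probe at $y_q$. Applying Lemma 1 to both events proves (9) for $j+1$.

*Step 4. The Rates* – Step 3 gives $N_T(x)\succeq T^{\nu(x)}$ when $\nu(x)>0$, and Step 1 gives it when $\nu(x)=0$. With (8), this proves $N_T(x)=T^{\nu(x)+o(1)}$. Finally, Lemma 2(b), (8) and (4) give

$$|e_T(x)|\preceq T^{b(x)-\nu(x)}+T^{-\nu(x)/s(x)}\preceq T^{-\alpha_x}.\qquad∎$$

## 6 Consequences and an Example

**Corollary** – Assume (U).

1. A vector $\alpha$ is attainable if and only if (4) holds. The attainable vectors form a finite union of polytopes.
2. Let $\ell(x)$ be the least number of mistakes on a possible trajectory from $K$ to $x$. The largest exponent attainable at all states simultaneously is $1/\max_x(\ell(x)+s(x))$.

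**Proof** – The equivalence is Theorems 1 and 2. Fix the discrete choices in the recursion. The value of each linear program is continuous and piecewise affine in its right-hand side, so by induction it is such a function of $\alpha$. Both the validity of the choices and condition (4) are weak inequalities between these functions. There are finitely many choices, and (4) forces $\alpha\in[0,1]^X$. This proves part 1.

For part 2, let every $\alpha_x$ equal $a$. It suffices to show that $\nu(x)=1-a\ell(x)$. Every leg has $J\le\nu(y_q)-a$, and $\ell$ does not increase along paths. Induction on $j$ then gives $\nu(x)\le1-a\ell(x)$.

Conversely, $\nu=1$ on $K$, and $\nu$ does not decrease along paths. Suppose a mistake can lead from $z\in R_i\setminus R_{i-1}$ to $y$. If $y\in R_i$, then $\nu(y)\ge\nu(z)$. Otherwise a leg without waits from $x_i$ to $y$ has value at least $g_i-a$, and remains a candidate until $\nu(y)$ is assigned. In both cases $\nu(y)\ge\nu(z)-a$, which gives the reverse inequality. ∎

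Thus waiting gains nothing when all states have the same exponent. When they do not, the gain can be large.

**Example** – Fix $d\ge1$ and $0<p<1$. The states are $u_0,\dots,u_d$ and $w_0,\dots,w_{d-1}$, each with two actions.

- The first action has mean cost 0. It takes $u_i$ to $w_i$ for $i<d$, and $u_d$ to $u_0$. At $w_i$ it stays with probability $p$ and otherwise goes to $u_0$.
- The second action has mean cost 1. It takes $w_i$ to $u_{i+1}$, and every $u_i$ to $u_0$.

An independent fair $\pm1$ is added to every cost. Then $V=0$, the second action is always a mistake, $K=\{u_0,w_0\}$, and $s=2$ everywhere.

Ask for an exponent $a>0$ at the states $u_i$ and only for convergence at the states $w_i$. The recursion selects $u_0,u_1,\dots,u_d$ in that order. Put $g=\nu(u_i)$ and $\kappa=\log p/\log\gamma$.

In a leg from $u_i$ to $u_{i+1}$, let $\tau$ be the total wait after the last set $C_r$ containing $u_i$. All of this waiting is in the loop $\{w_i\}$, so the leg has value at most

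$$\min(g-\kappa\tau,\;g-a+\tau).$$

The path $u_i,w_i$ with one wait at $w_i$ attains this bound. The best choice is $\tau=a/(1+\kappa)$, giving

$$\nu(u_i)=1-i\theta a,\qquad \theta=\frac{\kappa}{1+\kappa}=\frac{\log p}{\log(p\gamma)}.$$

By the Corollary, the best exponent is exactly

$$a=\frac1{2+d\theta}.$$

Compare a strategy whose conditional probability of a mistake at $w_i$ at time $t$ is $t^{-\beta_i+o(1)}$, for constants $\beta_i\ge0$. This includes $\varepsilon$-greedy Q-learning with a separate polynomial schedule for each state. We show that it can meet the same requirements only if $a\le1/(2+d)$.

By Lemma 2(c), $N_T(u_i)\succeq T^{2a}$ along an infinite sequence of times. Along that sequence, Lemma 2(b) gives $F_T(u_i)\preceq T^{-a}N_T(u_i)$. By Lemma 2(a), all but a vanishing fraction of the visits to $u_i$ are followed immediately by $w_i$. Lemma 1 applied at those next steps gives

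$$T^{-\beta_i}N_T(u_i)\preceq F_T(u_i)+1.$$

Hence $\beta_i\ge a$.

Each step at $w_i$ leaves it with probability at least $1-p$, and it is entered only from $u_i$. So Lemma 1 gives $N_T(w_i)\preceq N_T(u_i)$. Summing the mistake probabilities over dyadic blocks and using Lemma 1 again, we get inductively

$$N_T(u_i)\preceq T^{\max(0,\,1-ia)}.$$

At $u_d$ this forces $2a\le1-da$, as claimed.

With three states, $\gamma=1/2$ and $p=2/3$, the best exponent is the irrational number $1/(3-\log_32)\approx0.422$, against at most $1/3$ for these schedules. For every fixed $d$, the best exponent tends to $1/2$ as $p\to1$. The ratio between the two exponents is therefore unbounded over the family.

## 7 Discussion

For communicating processes satisfying (U), the question of fastest convergence raised in [3] has an exact answer up to factors $T^{o(1)}$. Knowing the process does not enlarge the set of attainable exponents. The calculation resembles the calculus of rare transitions of Freidlin and Wentzell [6], with two further ingredients: waits of logarithmic length matter, and the budget of a state depends on how often it can be reached.

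The results are asymptotic. The strategy may keep on the order of $(\log T)^n$ counters, and we make no claim about its performance over short runs or about the complexity of evaluating (3).

Assumption (U) is used in an essential way. With tied optimal actions, the controller can influence the probability of a long wait. With several recurrent classes, a mistake may move the system to a class from which it can return only by further mistakes. Determining the attainable exponents in those cases remains open.

## References

[1] A. Al Marjani, A. Garivier, and A. Proutiere. Navigating to the best policy in Markov decision processes. arXiv:2106.02847, 2021.

[2] V. Boone and O.-A. Maillard. The regret lower bound for communicating Markov decision processes. arXiv:2501.13013, 2025.

[3] G. Cybenko, R. Gray, and K. Moizumi. Q-Learning: A tutorial and extensions. Presented at *Mathematics of Artificial Neural Networks*, Oxford, July 1995.

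[4] E.W. Dijkstra. A note on two problems in connexion with graphs. *Numerische Mathematik*, 1:269–271, 1959.

[5] D.A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3:100–118, 1975.

[6] M.I. Freidlin and A.D. Wentzell. *Random Perturbations of Dynamical Systems.* Springer, New York, 1984.

[7] S. Jabbari, M. Joseph, M. Kearns, J. Morgenstern, and A. Roth. Fairness in reinforcement learning. *International Conference on Machine Learning*, 2017.

[8] T. Lattimore. The Pareto regret frontier for bandits. *Advances in Neural Information Processing Systems* 28, 2015.

[9] S. Liu and H. Su. Regret bounds for discounted MDPs. arXiv:2002.05138, 2020.

[10] R. Singh, S. Chandak, E. Moulines, V.S. Borkar, and N. Bambos. Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274, 2026.

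[11] S. Singh, T. Jaakkola, M.L. Littman, and C. Szepesvári. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning*, 38:287–308, 2000.

[12] W.F. Stout. A martingale analogue of Kolmogorov's law of the iterated logarithm. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 15:279–290, 1970.

[13] R.S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3:9–44, 1988.

[14] C. Szepesvári. The asymptotic convergence-rate of Q-learning. *Advances in Neural Information Processing Systems* 10, 1997.

[15] J. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.

[16] C.J.C.H. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8:279–292, 1992.
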